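\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\indent\it Proof:\ }}{\hfill $\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}

\title{Timeliness of Information from One-shot Latency:\\ Sharp Limits on Pipelining in Multi-tier FIFO Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked control system, a status update becomes useful only after its task has crossed several tiers of transmission and computation. The timeliness of such updates is known for particular task generation policies, mostly under independent exponential service times. In this paper, we bound the best timeliness that any causal policy can achieve. Tasks are i.i.d., have service times with finite second moments, and are served without loss in FIFO order. The number of tiers and the dependence among the service times of one task are arbitrary. For a device with dedicated tiers, we prove that the minimum average age lies between $1$ and $3/2$ times the root-mean-square latency of one task in the empty network. Keeping several tasks in flight saves at most half of the mean latency. These constants are sharp. When the service times at $K$ tiers are proportional to the task size, the largest possible gain from pipelining is exactly the factor $3K/(2K+1)$. The sharp limit $3/2$ on this gain also holds for the estimation error of a Gauss-Markov process under signal-independent sampling. We further determine, within universal constant factors, the excess of the minimum age over the mean latency, and the achievable ages of heterogeneous devices whose last tier is a shared fog server. As an application, we give a closed-form design of task generation, bandwidth and computation resources for two-stage offloading with size-proportional service. It is within a factor $6/5$ of the optimum over all static allocations and causal policies.
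\end{abstract}

\section{Introduction}

Multi-tier computing lets a simple device perceive its surroundings with the help of remote processors. The device samples raw data and packs them into a task. The task then crosses an uplink, possibly a backhaul, and one or more servers before a status update is extracted. The value of the update depends on how old it is when it is used. Following Qin \emph{et al.} \cite{qin}, we call this attribute the \emph{timeliness of information} (ToI).

Offloading strategies are usually designed for \emph{one-shot} execution: they minimize the latency of an isolated task. It is argued in \cite{qin} that this is inadequate for a continuing stream, because consecutive tasks interact. The interaction works in both directions. A device can transmit one task while another is being computed, which makes updates more frequent. But a large task also blocks those behind it at every tier. Two questions follow. What is the best timeliness that any generation policy can achieve? How much better is it than what one-shot design already gives?

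In this paper, we answer the second question with sharp worst-case constants, and the first within those constants. We allow any dependence among the service times of a task. This is needed for the system described in \cite{qin}, where link and processor speeds are fixed and the task size is random. A task that is slow to transmit is then also slow to compute.

\subsection{Related Works}

\emph{1) AoI for Tandem Queues:}
ToI is measured through the age of information (AoI) \cite{survey}. Two-stage tandems with Poisson input are analyzed in \cite{kam,chiariotti,zou}. Qin \emph{et al.} \cite{qin} study the average age and the Gauss-Markov estimation error under Poisson and zero-wait generation, with independent exponential service times. They also consider a shared fog server, and optimize rates and resources by block coordinate descent. For one shared server, the age distribution under Poisson input and general service is found in \cite{inoue}. These works evaluate given policies.

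\emph{2) Controlled Task Generation:}
For one server, it can pay to wait after a delivery \cite{lazy}. Sun \emph{et al.} \cite{sun} prove that a threshold policy is optimal, and \cite{cyr,ornee} treat nonlinear penalties and Gauss-Markov sources. These results optimize a tandem only if it is restricted to one task in flight.

The closest work is that of Zhu and Gong \cite{zhu}. For two stages, they give an example in which overlapping tasks lowers the age from $4.5$ to $4$, and they propose heuristics that exploit such overlap. Ramani \emph{et al.} \cite{ramani} compare synchronous and overlapping operation of two exponential servers. Wang \cite{wang} derives converse and achievability bounds for a forward queue followed by a feedback queue. The protocol of \cite{acp} adapts the number of updates in flight on an Internet path. We know of no earlier sharp bound on the gain from overlap that holds for all service distributions and all causal policies.

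\emph{3) Dependent Service Times:}
Redrawing the size of a task at each stage is Kleinrock's independence assumption \cite{kleinrock}. Boxma \cite{boxma} solves the two-stage queue without it, for equal speeds and Poisson input. A tandem with constant service times reduces to its slowest server plus a fixed delay \cite{friedman}, and our equivalent server extends that reduction to random service. Our two-task overlap is the quantity underlying no-wait flow-shop scheduling \cite{wismer}.

\subsection{Contributions}
All results concern i.i.d.\ tasks with finite second moments, served without loss or preemption in FIFO order.
\begin{itemize}
\item For dedicated tiers, we prove a lower bound on the ToI of every causal policy (Proposition~\ref{prop:main}). It shows that the best stop-and-wait policy is within a sharp factor $3/2$ of the optimum at any depth. The sharp factor is $3K/(2K+1)$ for $K$ tiers with size-proportional service. For two tiers, the factor is below $1.21$ under any joint distribution.
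\item We prove the sharp factor $3/2$ for process-related ToI, with sampling independent of the monitored process (Proposition~\ref{prop:ou}).
\item We identify one statistic of a single task that gives the excess of the optimal ToI over the mean latency within a factor $9$, under any dependence among dedicated tiers (Proposition~\ref{prop:excess}).
\item We determine the achievable ToI region of devices that share their last tier, within a factor $57/8$ (Proposition~\ref{prop:fog}).
\item We solve the min-max design problem of \cite{qin}, taken with size-proportional service and enlarged to all causal policies, in closed form within a factor $6/5$ (Proposition~\ref{prop:design}).
\end{itemize}

Sec.~\ref{sec:model} describes the system, and Sec.~\ref{sec:frame} develops the inequality on which the lower bounds rest. Sec.~\ref{sec:edge} and Sec.~\ref{sec:fog} treat dedicated and shared resources. Sec.~\ref{sec:case} contains the design problem, and Sec.~\ref{sec:end} concludes.

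\section{System Architecture}
\label{sec:model}

At edge tier, a device owns its sub-channel and its virtual machines. We model its path as $K\ge1$ non-preemptive single-server FIFO queues in tandem, with infinite buffers. Each queue is called a tier. At fog tier, the last queue is shared with other devices; that model is completed in Sec.~\ref{sec:fog}.

Task $n\ge 1$ has nonnegative service times $S_n=(S_{n,1},\dots,S_{n,K})$. These vectors are i.i.d.\ copies of a vector $S$, whose coordinates may be dependent. For any vector $v$, let $v[i,j]$ be the sum of its coordinates $i,\dots,j$, which is zero if $j<i$. The \emph{one-shot latency} is $Y=S[1,K]$, and $Y_n=S_n[1,K]$. We write
\[
\mu_j=\E S_{1,j},\qquad \mu[i,j]=\E S[i,j],\qquad \mu=\E Y,\qquad \|Z\|=(\E Z^2)^{1/2}.
\]
Thus $\mu_j$ is a mean time, not a rate. We assume $0<\|Y\|<\infty$.

The tasks are \emph{size-driven} if $S_{n,j}=a_jL_n$, where $L_n$ is the task size and $a_j$ is the time per bit at tier $j$. More generally, $S$ is \emph{proportional} if $\E[S\mid Y]=Y\alpha$ for a fixed probability vector $\alpha$. This includes size-driven tasks, and also exchangeable (for example, i.i.d.) service times.

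Task $n$ is generated at time $r_n$ and leaves tier $j$ at time $D_{n,j}=\max(D_{n,j-1},D_{n-1,j})+S_{n,j}$. Here $D_{n,0}=r_n$ and $r_0=D_{0,j}=0$. Unrolling in $j$ gives
\begin{equation}\label{eq:rec}
D_{n,j}=\max\Big\{r_n+S_n[1,j],\ \max_{1\le i\le j}\big(D_{n-1,i}+S_n[i,j]\big)\Big\}.
\end{equation}
The delivery time is $D_n=D_{n,K}$, the system time is $T_n=D_n-r_n$, and the generation interval is $X_n=r_n-r_{n-1}$. By \eqref{eq:rec},
\begin{equation}\label{eq:basic}
\max(D_{n-1},\,r_n+Y_n)\le D_n\le \max(D_{n-1},r_n)+Y_n .
\end{equation}

A \emph{causal policy} is a nondecreasing sequence $r_n\in[0,\infty]$ together with a filtration $(\F_n)$. We require that $r_n$ be $\F_{n-1}$-measurable, and that $S_n$ be $\F_n$-measurable and independent of $\F_{n-1}$. In words, the device may randomize and may know all service times of earlier tasks, even of those still in flight. It does not know the service times of a task before generating it. This class contains Poisson, periodic and zero-wait generation, and every policy based on feedback from the tiers.

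\section{Timeliness of Information Framework}
\label{sec:frame}

In this section, we define the two measures of timeliness and evaluate policies with one task in flight. We then derive a balance inequality that constrains all policies.

\subsubsection{Measures of Timeliness}
The age at time $t$ is $\Delta(t)=t-\max\{r_n:D_n\le t\}$. As in \cite{qin}, the ToI and the process-related ToI are
\[
\bar\Delta=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\Delta(u)\,du,\qquad
\bar V=\limsup_{t\to\infty}\frac{\sigma^2}t\,\E\int_0^t\big(1-e^{-\kappa\Delta(u)}\big)du,
\]
where $\kappa>0$. The second is the mean-squared estimation error of a stationary Gauss-Markov process of variance $\sigma^2$, when generation and service are independent of that process. Let $\Delta^*$ and $V^*$ be the infima over all causal policies.

To treat both measures at once, put $p(x)=1-e^{-\kappa x}$ for $\kappa>0$, and let $\kappa=0$ stand for $p(x)=x$. Let $D(s)$ be the delivery time of the first task generated after time $s$, or $\infty$ if there is none. The set $\{s\in[0,u]:D(s)>u\}$ is the interval $[u-\Delta(u),u]$. Integrating $p'(u-s)$ over this set, and then over $u$, gives
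\begin{equation}\label{eq:area}
\int_0^t p(\Delta(u))\,du=\int_0^t p\big(\min(D(s),t)-s\big)\,ds\le\int_0^t p(D(s)-s)\,ds .
\end{equation}
The part of the last integral over $[r_{n-1},r_n)$ is the cost of task $n$,
\[
C_n=\int_0^{X_n}p(T_n+u)\,du .
\]

\subsubsection{Stop-and-wait Task Generation}
The stop-and-wait policy with threshold $x\ge0$ sets $r_1=0$ and $X_{n+1}=\max(x,Y_n)$. It needs only an acknowledgement of each delivery, and it has $T_n=Y_n$. By the renewal-reward theorem, its average penalty is $\E C_2/\E X_2$. Let $\Delta_{\SW}$ and $V_{\SW}$ be the best values over $x$. Both depend only on the distribution of the one-shot latency.

For a real random variable $Z$ with $\|Z\|<\infty$, let $\beta(Z)$ be the unique $b\ge0$ such that
\[
\|(Z-b)^+\|=b .
\]

\begin{lemma}\label{lem:beta}
The functional $\beta$ is monotone, positively homogeneous and subadditive. Replacing $Z$ by a conditional expectation of $Z$ does not increase it. We have $\beta(Z)\ge \E Z/2$, and $\beta(Z)\le b$ if and only if $\|(Z-b)^+\|\le b$. If $Z\ge0$ and $\E Z>0$, then
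\begin{equation}\label{eq:beta}
\beta(Z)\le\frac{\E Z^2}{2\E Z},\qquad \E Z+\beta(Z-\E Z)\ge\|Z\|,\qquad \E Z+\beta(Z)\le\frac32\|Z\| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

With $X=\max(x,Y)$, the stop-and-wait policy has $\bar\Delta=\mu+\E X^2/(2\E X)\ge\mu+\beta(X)\ge\mu+\beta(Y)$. Equality holds at $x=\beta(Y)$, where $\E(X-x)^2=x^2$. Hence
\begin{equation}\label{eq:sw}
\Delta_{\SW}=\mu+\beta(Y),
\end{equation}
which is the single-server optimum of \cite{sun}.

\subsubsection{A Balance Inequality}
For a sequence $f_n$ with $\sup_n\E|f_n|<\infty$, write $\av{f_n}=\lim_N N^{-1}\sum_{n\le N}\E f_n$. The limit is taken along one subsequence on which the finitely many averages used below all converge. This average is linear and monotone, and $\av{f_{n+1}}=\av{f_n}$. It obeys the Jensen, Cauchy-Schwarz and Minkowski inequalities.

\begin{lemma}\label{lem:reduce}
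Suppose that a causal policy has average penalty less than $c<\infty$. Then there is a causal policy with
\[
\sup_n\E[X_n^2+T_n^2]<\infty,\qquad \av{X_n}>0,\qquad \av{C_n-cX_n}\le0 .
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Define a constant $m_\kappa$, an $\F_{n-1}$-measurable waiting time $w_n$ and a function $\Psi$ by
\begin{align*}
\kappa=0:\quad& m_0=\mu, && m_0+w_n=\E[T_n\mid\F_{n-1}], && \Psi(u)=u^2/2;\\
\kappa>0:\quad& e^{-\kappa m_\kappa}=\E e^{-\kappa Y}, && e^{-\kappa(m_\kappa+w_n)}=\E[e^{-\kappa T_n}\mid\F_{n-1}], && \Psi(u)=u+(e^{-\kappa u}-1)/\kappa .
\end{align*}
In both cases $\Psi$ is convex and vanishes only at its minimum $u=0$. Since $T_n\ge Y_n$, we have $w_n\ge0$. For $c=p(m_\kappa+b)$, direct integration gives
\begin{equation}\label{eq:cost}
\E[C_n-cX_n\mid\F_{n-1}]=e^{-\kappa(m_\kappa+b)}\big[\Psi(X_n+w_n-b)-\Psi(w_n-b)\big].
\end{equation}
We put
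\[
A_n=(X_n+w_n-b)^+,\qquad B_n=(w_n-b)^+,\qquad J_n=\mathbf 1\{w_n<b\}.
\]
By \eqref{eq:cost}, only tasks with $J_n=1$ can pull the average below $c$. The next lemma limits how much those tasks may delay their successors.

\begin{lemma}\label{lem:balance}
Suppose that a causal policy has average penalty less than $c=p(m_\kappa+b)$. Then $b>0$, and the policy of Lemma~\ref{lem:reduce} satisfies $\av{J_n}>0$ and
\begin{equation}\label{eq:balance}
\av{J_n\Psi(A_{n+1})}\le\Psi(-b)\av{J_n},\qquad
\av{J_n\Psi(A_{n+2})}\le2\Psi(-b)\av{J_n}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\Psi(X_n+w_n-b)\ge\Psi(A_n)$. Since $w_n\ge0$, we also have $\Psi(w_n-b)\le\Psi(B_n)+\Psi(-b)J_n$. Lemma~\ref{lem:reduce} and \eqref{eq:cost} therefore give
\begin{equation}\label{eq:master}
\av{\Psi(A_n)-\Psi(B_n)}\le\Psi(-b)\av{J_n}.
\end{equation}

If $J_n=0$ then $A_n=X_n+B_n$, and if $J_n=1$ then $B_n=0$. By convexity, $\Psi(A_n)-\Psi(B_n)\ge\Psi((1-J_n)X_n)$ in both cases. Suppose that $\av{J_n}=0$. Then $\av{J_nX_n}=0$ by Cauchy-Schwarz, so the left side of \eqref{eq:master} is at least $\Psi(\av{X_n})>0$, a contradiction. Hence $\av{J_n}>0$, which forces $b>0$.

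Deliveries are in order, so $X_{n+1}+T_{n+1}\ge T_n$. Both $X_{n+1}$ and $T_n$ are $\F_n$-measurable. It follows that $X_{n+1}+m_\kappa+w_{n+1}\ge T_n$, and so
\begin{equation}\label{eq:order}
A_{n+1}\ge(T_n-m_\kappa-b)^+ .
\end{equation}
The function $u\mapsto\Psi(u^+)$ is convex and nondecreasing, and $\E[T_n\mid\F_{n-1}]\ge m_\kappa+w_n$. Put $G_n=\Psi(A_{n+1})-\Psi(B_n)$. By Jensen's inequality and by shifting the index in \eqref{eq:master},
\[
\E[G_n\mid\F_{n-1}]\ge0,\qquad \av{G_n}\le\Psi(-b)\av{J_n}.
\]

Since $J_n$ is $\F_{n-1}$-measurable, both $\av{J_nG_n}$ and $\av{J_nG_{n+1}}$ are at most $\av{G_n}$. The first inequality in \eqref{eq:balance} follows from $J_n\Psi(A_{n+1})=J_nG_n$. The second follows from $\Psi(A_{n+2})=G_{n+1}+\Psi(B_{n+1})\le G_{n+1}+\Psi(A_{n+1})$.
\end{proof}

\section{Timeliness of Information at Edge Tier\\ General $K$-stage Tandem}
\label{sec:edge}

In this section, we compare the optimal policy with stop-and-wait generation under both measures. We then determine the order of $\Delta^*-\mu$.

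\subsection{Timeliness of Information Analysis}

Let $S'$ be an independent copy of $S$, with latency $Y'$. If the two tasks enter an empty network back to back, the second leaves after time
\begin{equation}\label{eq:overlap}
\max_i\big(S[1,i]+S'[i,K]\big)=Y+Y'-O(S,S'),\qquad O(S,S')=\min_{1\le i\le K}\big(S[i+1,K]+S'[1,i-1]\big).
\end{equation}
We call $O$ the \emph{overlap}, and put $\bar O=\bar O(S)=\E[O(S,S')\mid S]$. Our main result is the following.

\begin{proposition}\label{prop:main}
For every number of tiers and every distribution of $S$ with $0<\|Y\|<\infty$,
\begin{equation}\label{eq:main}
\mu+\beta(Y-\bar O)\ \le\ \Delta^*\ \le\ \Delta_{\SW}=\mu+\beta(Y).
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[a)] For every such distribution,
\[
\|Y\|\le\Delta^*\le\Delta_{\SW}\le\frac32\|Y\|,\qquad \Delta_{\SW}-\Delta^*\le\frac\mu2 .
\]
\item[b)] If $S$ is proportional, in particular if tasks are size-driven, then
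\[
\Delta_{\SW}-\Delta^*\le\frac{K-1}{2K}\,\mu,\qquad \frac{\Delta_{\SW}}{\Delta^*}\le\frac{3K}{2K+1}.
\]
\item[c)] If $K=2$, then $\Delta_{\SW}/\Delta^*<1.21$ for every such distribution.
\end{itemize}
No constant in a) can be improved uniformly in $K$. The constants in b) are attained for every $K$. The constant in c) cannot be lowered below $1.2$.
\end{proposition}

\begin{proof}
The upper bound in \eqref{eq:main} is \eqref{eq:sw}. For the lower bound, take $b>\Delta^*-\mu$ and apply Lemma~\ref{lem:balance} with $\kappa=0$. By \eqref{eq:rec} and \eqref{eq:overlap},
\[
X_{n+1}+T_{n+1}=D_{n+1}-r_n\ge Y_n+Y_{n+1}-O(S_n,S_{n+1}).
\]
Conditioning on $\F_n$ gives $X_{n+1}+w_{n+1}\ge Y_n-\bar O(S_n)$. Hence $A_{n+1}\ge(Y_n-\bar O(S_n)-b)^+$. Since $S_n$ is independent of $J_n$, \eqref{eq:balance} yields
\[
\av{J_n}\,\|(Y-\bar O-b)^+\|^2\le b^2\av{J_n}.
\]
Thus $b\ge\beta(Y-\bar O)$. Letting $b\downarrow\Delta^*-\mu$ proves \eqref{eq:main}. Together with Lemma~\ref{lem:beta}, it implies
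\begin{equation}\label{eq:two}
\Delta_{\SW}-\Delta^*\le\beta(\bar O),\qquad \Delta^*\ge\mu+\tfrac12(\mu-\E\bar O).
\end{equation}

\textbf{Case a):}
Taking $i=K$ in \eqref{eq:overlap} shows that $\bar O\le\mu$. Hence $\beta(\bar O)\le\beta(\mu)=\mu/2$. Also $\Delta^*\ge\mu+\beta(Y-\mu)$. The remaining bounds now follow from \eqref{eq:beta}.

\textbf{Case b):}
Put $\theta=(K-1)/K$. We use the following bound on the overlap of two tasks with the same profile.

\begin{lemma}\label{lem:geo}
For every probability vector $\alpha$ of length $K$ and all $x,y\ge0$, we have $O(x\alpha,y\alpha)\le\theta\sqrt{xy}$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

The overlap is a minimum of linear functions, so it is concave. Therefore
\[
\E[O(S,S')\mid Y,Y']\le O(Y\alpha,Y'\alpha)\le\theta\sqrt{YY'} .
\]
It follows that $\tilde O=\E[\bar O\mid Y]$ is at most $\theta\,(\E\sqrt Y)\sqrt Y$. By the first inequality in \eqref{eq:beta},
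\[
\beta(\tilde O)\le\theta\,(\E\sqrt Y)\,\frac{\E Y}{2\E\sqrt Y}=\frac{\theta\mu}2 .
\]
Lemma~\ref{lem:beta} now gives $\beta(Y-\bar O)\ge\beta(Y-\tilde O)\ge\beta(Y)-\theta\mu/2$, which is the additive bound.

Next, $\E\bar O\le\min_i(\mu-\mu_i)\le\theta\mu$. By \eqref{eq:two}, $\Delta^*\ge(2K+1)\mu/(2K)$. Dividing the additive bound by this quantity gives $\Delta_{\SW}/\Delta^*\le1+(K-1)/(2K+1)$.

\textbf{Case c):}
Here $O$ is the minimum of the second service time of $S$ and the first service time of $S'$. Hence $0\le\bar O\le\mu_1$ and $\E\bar O\le\mu_2$. If $\mu_1=0$, the ratio is $1$ by \eqref{eq:two}. Otherwise put $s=(\E\bar O/\mu_1)^{1/2}\in[0,1]$.

For $0\le x\le\mu_1$, convexity gives $((\bar O-x)^+)^2\le(\mu_1-x)^2\,\bar O/\mu_1$. So $\|(\bar O-x)^+\|\le s(\mu_1-x)$, and therefore $\beta(\bar O)\le\mu_1s/(1+s)$. Also $\Delta^*\ge\mu_1(3/2+s^2)$ by \eqref{eq:two}. Consequently
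\[
\frac{\Delta_{\SW}}{\Delta^*}-1\le\frac{s}{(1+s)(3/2+s^2)} .
\]
The tangent to $s^2+s^3$ at $s=3/4$ gives $s^2+s^3\ge\frac{51}{16}s-\frac{45}{32}$. The denominator is thus at least $\frac{75}{16}s+\frac3{32}\ge\frac{153}{32}s$, and $32/153<0.21$.

\textbf{Sharpness:}
Let every service time equal $1/K$. Then $Y=1$ and $\Delta_{\SW}=3/2$. Generating one task every $1/K$ time units causes no waiting and gives $\bar\Delta=1+1/(2K)$. So equality holds in b). The cases $K=1$ and $K\to\infty$ show that a) is sharp, and $K=2$ gives the ratio $1.2$.
\end{proof}

\subsection{Process-related Timeliness of Information Analysis}

Define the equivalent ages $\Gamma^*$ and $\Gamma_{\SW}$ by $V^*=\sigma^2(1-e^{-\kappa\Gamma^*})$ and $V_{\SW}=\sigma^2(1-e^{-\kappa\Gamma_{\SW}})$. They are finite, because every stop-and-wait policy has $\bar V<\sigma^2$.

\begin{proposition}\label{prop:ou}
For every $\kappa>0$, every $K$ and every distribution of $S$ with $0<\|Y\|<\infty$,
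\[
m_\kappa\le\Gamma^*\le\Gamma_{\SW}\le\Gamma^*+\frac{m_\kappa}2,\qquad\text{and hence}\qquad V_{\SW}\le\frac32V^* .
\]
The factor $3/2$ cannot be improved uniformly in $K$ and $\kappa$.
\end{proposition}

\begin{proof}
Take any $b>\Gamma^*-m_\kappa$. Lemma~\ref{lem:balance} gives $b>0$, so $\Gamma^*\ge m_\kappa$. Put $U=(Y-m_\kappa-b)^+$. By \eqref{eq:balance}, \eqref{eq:order} and $T_n\ge Y_n$, we have $\E\Psi(U)\le\Psi(-b)$.

The function $(\Psi')^2-2\kappa\Psi$ vanishes at $0$ and has derivative $-2\kappa(\Psi')^2\le0$. Therefore the absolute slope of $\sqrt\Psi$ is at most $\sqrt{\kappa/2}$ on $(0,\infty)$, and at least $\sqrt{\kappa/2}$ on $(-\infty,0)$.

Let $h=m_\kappa/2$ and $x=b+h$. Then $(Y-x)^+\le U+h$. By Minkowski's inequality,
\[
\big(\E\Psi((Y-x)^+)\big)^{1/2}\le\big(\E\Psi(U)\big)^{1/2}+h\sqrt{\kappa/2}\le\Psi(-b)^{1/2}+h\sqrt{\kappa/2}\le\Psi(-x)^{1/2}.
\]

Stop-and-wait generation with threshold $x$ has $w_2=0$ and $X_2-x=(Y_1-x)^+$. Applying \eqref{eq:cost} with $x$ in place of $b$ gives $\E C_2\le p(m_\kappa+x)\,\E X_2$. Hence $\Gamma_{\SW}\le m_\kappa+b+h$. Letting $b\downarrow\Gamma^*-m_\kappa$ proves the additive bound. It implies $\Gamma_{\SW}\le\frac32\Gamma^*$, and then $V_{\SW}\le\frac32V^*$ because $p$ is concave and $p(0)=0$.

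In the deterministic example above, $V_{\SW}/V^*\ge\int_1^2p\,\big/\big(K\int_1^{1+1/K}p\big)$. The right side tends to $3K/(2K+1)$ as $\kappa\to0$.
\end{proof}

\subsection{Excess Timeliness Analysis}

No policy can avoid the mean latency $\mu$, so a generation policy acts only on the excess $\bar\Delta-\mu$. The optimal excess may be much smaller than $\mu$, and then Proposition~\ref{prop:main}a) does not give its order. Define the \emph{equivalent service time}
\begin{equation}\label{eq:Q}
Q=Q(S)=\max_{1\le i\le j\le K}\big(S[i,j]-\mu[i,j-1]\big).
\end{equation}
It measures how far a task falls behind an average task on its worst stretch of tiers. Taking $i=j$ shows that $Q\ge0$ and $\E Q\ge\mu_{\max}:=\max_j\mu_j$.

\begin{proposition}\label{prop:excess}
For every $K$ and every distribution of $S$ with $0<\|Y\|<\infty$,
\[
\frac29\|Q\|\le\Delta^*-\mu\le2\|Q\| .
\]
The upper bound is achieved by periodic generation, without feedback. Poisson generation at a suitable rate achieves $\bar\Delta-\mu\le\frac72\|Q\|$.
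\end{proposition}

\begin{proof}
Write $Q_n=Q(S_n)$.

\emph{1) Upper bounds:}
Put $U_n=\max_j(D_{n,j}-\mu[1,j-1])$. By \eqref{eq:rec} and \eqref{eq:Q},
\[
U_0=0,\qquad U_n\le\max(r_n,U_{n-1})+Q_n,\qquad D_n\le U_n+\mu .
\]
Hence $T_n-\mu$ is at most the system time of task $n$ in a single FIFO queue with arrival times $r_n$ and service times $Q_n$.

Let $s^2$ be the variance of $Q$, and generate tasks with period $x=\E Q+s$. If $s>0$, Kingman's bound \cite{kingman} says that every mean waiting time in this queue is at most $s^2/(2(x-\E Q))=s/2$. If $s=0$, there is no waiting. By \eqref{eq:area} and Cauchy-Schwarz,
\[
\bar\Delta-\mu\le\frac x2+\E Q+\frac s2=\frac32\E Q+s\le\frac{\sqrt{13}}2\|Q\|\le 2\|Q\| .
\]

For Poisson generation, take $1/\lambda=\E Q+\|Q\|/\sqrt2$. By the Pollaczek-Khinchine formula \cite{asmussen}, the mean workload of the queue at any time is at most $\lambda\|Q\|^2/(2(1-\lambda\E Q))=\|Q\|/\sqrt2$. So for every $u$,
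\[
\E[D(u)-u]-\mu\le\frac1\lambda+\frac{\|Q\|}{\sqrt2}+\E Q\le(2+\sqrt2)\|Q\|,
\]
and \eqref{eq:area} gives the claim.

\emph{2) Lower bound:}
Take $b>\Delta^*-\mu$ and apply Lemma~\ref{lem:balance} with $\kappa=0$. Let $(i,j)$ be the lexicographically first maximizer in \eqref{eq:Q} for $S_{n+1}$. Applying \eqref{eq:rec} to three consecutive tasks gives
\[
D_{n+2}\ge r_n+S_n[1,i]+S_{n+1}[i,j]+S_{n+2}[j,K].
\]
Condition on $\F_{n+1}$ and subtract $r_n+\mu$. Since $w_{n+1}\ge0$, we obtain
\[
Q_{n+1}+S_n[1,i]-\mu[1,i-1]\le X_{n+1}+X_{n+2}+w_{n+2}\le A_{n+1}+A_{n+2}+2b .
\]

The index $i$ depends only on $S_{n+1}$, and $\F_{n-1}$, $S_n$, $S_{n+1}$ are mutually independent. Given $\F_{n-1}$ and $S_{n+1}$, the term $S_n[1,i]-\mu[1,i-1]$ therefore has mean $\mu_i\ge0$. Hence
\[
0\le Q_{n+1}\le\E[A_{n+1}+A_{n+2}+2b\mid\F_{n-1},S_{n+1}].
\]
Square this inequality, multiply by $J_n$ and average. The Jensen and Minkowski inequalities and \eqref{eq:balance} give
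\[
\|Q\|\av{J_n}^{1/2}\le\av{J_nA_{n+1}^2}^{1/2}+\av{J_nA_{n+2}^2}^{1/2}+2b\av{J_n}^{1/2}\le(3+\sqrt2)\,b\av{J_n}^{1/2}.
\]
Since $\av{J_n}>0$ and $3+\sqrt2<9/2$, the lower bound follows.
\end{proof}

\begin{corollary}\label{cor:size}
For size-driven tasks, put $R=\mu_{\max}+\|(Y-\mu)^+\|$. Then $R/9\le\Delta^*-\mu\le2R$.
\end{corollary}
\begin{proof}
Write $Q=\max_{i\le j}(\mu_j+S[i,j]-\mu[i,j])$. We have $\|Q\|\ge\mu_{\max}$ and $Q\ge(Y-\mu)^+$, so $\|Q\|\ge R/2$. For size-driven tasks, $S[i,j]-\mu[i,j]=\alpha[i,j](Y-\mu)\le(Y-\mu)^+$, so $\|Q\|\le R$.
\end{proof}

For independent tiers, the same expression for $Q$ and Doob's inequality give $\|Q\|\le\mu_{\max}+4\|Y-\mu\|$. Consider $K$ tiers with unit-mean exponential service times. The optimal excess is $O(\sqrt K)$ if these times are independent, but of order $K$ if one task size drives them all. So the independence assumption changes the order of the answer.

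The distribution of $Y$ alone does not determine the excess. For even $K$, let $S$ be $(2,\dots,2,0,\dots,0)$, with $K/2$ nonzero entries, or its reversal, each with probability $1/2$. Then $Y=K$ and $Q\ge K/2$. The constant vector $(1,\dots,1)$ also has $Y=K$, but $Q=1$.

\subsection{Numerical Results and Analysis}

The table evaluates \eqref{eq:main} for two tiers with unit mean service times. Lower bounds are rounded down and upper bounds are rounded up. In both exponential cases, $\bar O=1-e^{-\tau}$, where $\tau$ is the computation time.

\begin{center}
\begin{tabular}{lcc}
\hline
Service times & $\mu+\beta(Y-\bar O)$ & $\Delta_{\SW}$\\
\hline
Constant & 2.50 & 3.00\\
Exponential, size-driven & 3.53 & 3.81\\
Exponential, independent & 3.19 & 3.45\\
\hline
\end{tabular}
\end{center}

In both exponential cases, stop-and-wait generation is within $9\%$ of the optimum over all causal policies. For comparison, the Poisson formula of \cite[Proposition 1]{qin} applies to the last row, and its minimum over the generation rate is about $5.09$.

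\section{Timeliness of Information at Fog Tier\\ General Tandems with a Shared Server}
\label{sec:fog}

In this section, $M$ devices have independent task sequences with possibly different distributions. A task of device $m$ first crosses private tiers, where its total service time is $H_m$. It then needs time $\tau_m$ at a FIFO server shared by all devices, where ties are broken in order of generation. The times $H_m$ and $\tau_m$ may be dependent, and $Y_m=H_m+\tau_m$ now denotes the one-shot latency of device $m$. We assume $0<\|Y_m\|<\infty$.

The generation times of each device must be causal as in Sec.~\ref{sec:model}. Its filtration may contain information about the other devices, so centralized control is allowed. A vector $\delta\in(0,\infty)^M$ is \emph{achievable} if some policy has $\bar\Delta_m\le\delta_m$ for all $m$.

\subsection{Timeliness of Information Analysis}

\begin{proposition}\label{prop:fog}
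Every achievable vector $\delta$ satisfies
\begin{equation}\label{eq:region}
\delta_m\ge\|Y_m\|\ \ \text{for all } m,\qquad
\sum_k\frac{\E\tau_k}{\delta_k}\le2,\qquad
\sum_k\frac{\E\tau_k^2}{\delta_k}\le4\min_m\delta_m .
\end{equation}
Conversely, if $\delta$ satisfies \eqref{eq:region}, then $\frac{57}8\delta$ is achieved by the following distributed policy. Device $m$ waits until its previous task has left its private tiers. It then waits a further exponential time of mean $4\delta_m$ and generates a new task.
\end{proposition}

\begin{proof}
\emph{1) Necessity:}
Keep the generation times of device $m$ and remove all other tasks. No delivery of device $m$ becomes later, so Proposition~\ref{prop:main}a) gives $\delta_m\ge\|Y_m\|$.

Let $N_k$ be the number of tasks of device $k$ delivered by time $t$. We use the standard bound on delivery rates (see, e.g., \cite{kadota}). The age grows at unit rate between deliveries, so $\int_0^t\Delta_k\ge t^2/(2(N_k+1))$. By Jensen's inequality, $\liminf_t\E N_k/t\ge1/(2\delta_k)$.

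Let $\tau_{k,n}$ be the fog service time of the $n$-th task of device $k$. Services at the fog server do not overlap, and no task is delivered in the interior of a service. Hence, for every $m$,
\begin{equation}\label{eq:work}
\sum_k\sum_{n\le N_k}\tau_{k,n}\le t,\qquad \frac12\sum_k\sum_{n\le N_k}\tau_{k,n}^2\le\int_0^t\Delta_m(u)\,du .
\end{equation}

Let $g_n\ge0$ be i.i.d.\ with mean $g\in(0,\infty)$, and let $0<\epsilon<1$. The random walk with steps $(1-\epsilon)g-g_n$ has negative drift and steps bounded above, so its supremum has finite mean \cite{asmussen}. Thus $\E\sum_{n\le N}g_n\ge(1-\epsilon)g\,\E N-O(1)$, uniformly over all random indices $N$.

Apply this to $\tau_{k,n}$ and $\tau_{k,n}^2$ in \eqref{eq:work}, omitting devices with $\tau_k=0$. Divide by $t$, and let $t\to\infty$ and then $\epsilon\to0$. This gives the other two conditions.

\emph{2) Sufficiency:}
Put $\lambda_k=1/(4\delta_k)$. Give each device $k$ an independent Poisson clock of rate $\lambda_k$ on the real line, and mark each tick with an independent service vector. A tick after time $0$ generates a task if the private tiers of the device are empty. This realizes the stated policy, and no task waits in a private tier.

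Shift every tick, used or not, by its private service time. By the displacement theorem, the shifted ticks of device $k$ form a stationary Poisson process of rate $\lambda_k$, with i.i.d.\ marks distributed as $\tau_k$. The true arrivals at the fog server are a subset of these points. The true workload $W(s)$ is therefore at most that of a stationary M/G/1 queue. By the Pollaczek-Khinchine formula and \eqref{eq:region},
\begin{equation}\label{eq:pk}
\E W(s)\le\frac{\sum_k\lambda_k\E\tau_k^2}{2\big(1-\sum_k\lambda_k\E\tau_k\big)}\le\min_m\delta_m .
\end{equation}

Fix a device $m$ and a time $s\ge0$. If the device has a task in its private tiers at time $s$, let $u$ be that task's remaining time there and $\tau^\circ$ its fog service time. Otherwise put $u=\tau^\circ=0$. Summing over all ticks before $s$, used or not, gives
\[
\E[u+\tau^\circ]\le\lambda_m\E\big[H_m^2/2+H_m\tau_m\big]\le\lambda_m\|Y_m\|^2/2\le\delta_m/8 .
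\]

The device generates its next task at time $s+u+\eta$, where $\E\eta=4\delta_m$. Let $H'$ and $\tau'$ be the service times of that task. It reaches the fog server at time $a=s+u+\eta+H'$.

Workload is monotone and subadditive in the input. So the work ahead of this task is at most $W(s)+\tau^\circ+W'(a)$, where $W'$ is the stationary workload produced by the shifted ticks of the other devices. The time $a$ depends only on the marked clock of device $m$, so it is independent of $W'$. Hence $\E W'(a)$ also obeys the bound \eqref{eq:pk}. For device $m$, we conclude that
\[
\E[D(s)-s]\le\E[u+\tau^\circ]+\E\eta+\E[H'+\tau']+2\delta_m\le\Big(\frac18+4+1+2\Big)\delta_m .
\]
The claim follows from \eqref{eq:area}.
\end{proof}

\begin{corollary}\label{cor:fog}
Let $F=\max\{\max_m\|Y_m\|,\ \frac12\|\sum_m\tau_m\|\}$, with $\tau_1,\dots,\tau_M$ independent. The optimal value of $\max_m\bar\Delta_m$ at fog tier lies between $F/\sqrt2$ and $57F/8$.
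\end{corollary}
\begin{proof}
Each of $(\sum_k\E\tau_k)^2$ and $\sum_k\E\tau_k^2$ is at most $\|\sum_k\tau_k\|^2$, and their sum is at least this quantity. So $(F,\dots,F)$ satisfies \eqref{eq:region}. Conversely, if $(d,\dots,d)$ satisfies \eqref{eq:region}, then $\|\sum_k\tau_k\|^2\le8d^2$ and $\|Y_m\|\le d$ for all $m$.
\end{proof}

This compares the two execution modes of \cite{qin}. Suppose that $H_m=0$. If the server is divided into virtual machines with shares $y_m$, device $m$ sees one tier with service time $\tau_m/y_m$. By Proposition~\ref{prop:main}a), the optimal min-max ToI then lies between $1$ and $3/2$ times $\sum_m\|\tau_m\|$. If the server is shared, Corollary~\ref{cor:fog} shows that it is of order $\|\sum_m\tau_m\|$. Up to universal constants, the gain from sharing is therefore the sum of the norms divided by the norm of the sum. This ratio lies between $1$ and $\sqrt M$.

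\section{An Illustrative Case Study}
\label{sec:case}

We return to the min-max offloading problem of \cite{qin}. One task size now determines both service times, and the choice of a Poisson rate is replaced by the choice of any causal policy.

\subsection{Problem Formulation}

Device $m$ has task size $L_m$ with $0<\|L_m\|<\infty$. Its rate with the whole bandwidth is $R_m>0$, and it needs $c_m>0$ CPU cycles per bit. It receives fixed shares $x_m$ of the bandwidth and $y_m$ of the computing capacity $f_{\max}$. Its service times are $L_m/(R_mx_m)$ and $c_mL_m/(f_{\max}y_m)$. The problem is
\[
\textbf{(P)}\qquad \inf\ \max_m\bar\Delta_m\quad\text{over causal policies and } x_m,y_m>0\ \text{ with }\ \sum_mx_m\le1,\ \ \sum_my_m\le1 .
\]

\subsection{Algorithm Design}

Put $\gamma_m=\E L_m+\beta(L_m)$, $u_m=\gamma_m/R_m$ and $v_m=\gamma_mc_m/f_{\max}$. Let $\Lambda$ be the largest eigenvalue of
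\[
\begin{pmatrix}\sum_mu_m&\sum_m\sqrt{u_mv_m}\\[2pt] \sum_m\sqrt{u_mv_m}&\sum_mv_m\end{pmatrix},
\]
and let $(g,h)$ be a positive eigenvector for it. With $z_m=g\sqrt{u_m}+h\sqrt{v_m}$, choose
\begin{equation}\label{eq:alloc}
x_m=\frac{z_m\sqrt{u_m}}{\Lambda g},\qquad y_m=\frac{z_m\sqrt{v_m}}{\Lambda h}.
\end{equation}
Each device uses stop-and-wait generation with threshold $\beta(Y_m)$, where $Y_m$ is its resulting one-shot latency.

\subsection{Performance Evaluation}

\begin{proposition}\label{prop:design}
This design is feasible and gives $\bar\Delta_m=\Lambda$ for every device. The optimal value of \textbf{(P)} is at least $5\Lambda/6$.
\end{proposition}

\begin{proof}
By \eqref{eq:sw} and the homogeneity of $\beta$, device $m$ has $\Delta_{\SW}=u_m/x_m+v_m/y_m$ under any allocation. The eigenvector equations read $\sum_mz_m\sqrt{u_m}=\Lambda g$ and $\sum_mz_m\sqrt{v_m}=\Lambda h$. They imply $\sum_mz_m^2=\Lambda(g^2+h^2)$. They also show that each set of shares in \eqref{eq:alloc} sums to one. Substitution gives $u_m/x_m+v_m/y_m=\Lambda$.

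For any feasible allocation, Cauchy-Schwarz gives
\[
\sum_mz_m^2\Big(\frac{u_m}{x_m}+\frac{v_m}{y_m}\Big)\ge(\Lambda g)^2+(\Lambda h)^2=\Lambda\sum_mz_m^2 .
\]
So some device has $\Delta_{\SW}\ge\Lambda$. By Proposition~\ref{prop:main}b) with $K=2$, its ToI is at least $5\Lambda/6$ under every causal policy.
\end{proof}

For exponential sizes, $\gamma_m\approx1.9012\,\E L_m$, with the same factor for all devices. The allocation \eqref{eq:alloc} is then exactly one that minimizes the largest one-shot mean latency. In this model, one-shot resource allocation loses at most $20\%$, provided that it is paired with threshold stop-and-wait generation.

For any other joint distribution of transmission and computation work with finite second moments, $\E Y_m+\beta(Y_m)$ is convex in $(x_m,y_m)$ by Lemma~\ref{lem:beta}. Minimizing its maximum over the devices is a convex program. By Proposition~\ref{prop:main}c), its optimal value is within a factor $1.21$ of the optimum over all static allocations and causal policies.

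\section{Conclusion}
\label{sec:end}

We bounded the timeliness that any causal policy can achieve for i.i.d.\ tasks in lossless FIFO multi-tier computing. With dedicated tiers, the root-mean-square latency of one task determines the optimal ToI within a sharp factor $3/2$. Pipelining saves at most half of the mean latency, and its largest gain over $K$ tiers with size-proportional service is exactly $3K/(2K+1)$. Single-task statistics also give the optimal excess age and the achievable region at a shared fog server, within universal factors.

We did not identify the optimal policy itself, and the constants in Propositions~\ref{prop:excess} and~\ref{prop:fog} are not claimed to be sharp. It also remains open whether the bound $3K/(2K+1)$ holds without the proportionality assumption.

\appendices

\section{Proof of Lemma \ref{lem:beta}}

The function $b\mapsto\|(Z-b)^+\|-b$ is continuous and strictly decreasing. It is nonnegative at $0$ and negative for large $b$. So $\beta(Z)$ is well defined, and $\beta(Z)\le b$ exactly when $\|(Z-b)^+\|\le b$. Monotonicity and homogeneity follow. The statement on conditional expectations follows from Jensen's inequality.

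For $b_i=\beta(Z_i)$, Minkowski's inequality gives
\[
\|(Z_1+Z_2-b_1-b_2)^+\|\le\|(Z_1-b_1)^+\|+\|(Z_2-b_2)^+\|=b_1+b_2,
\]
which is subadditivity. Also $\beta(Z)=\|(Z-\beta(Z))^+\|\ge\E Z-\beta(Z)$.

Now let $Z\ge0$ and $z=\E Z>0$. At $b=\E Z^2/(2z)$ we have $\E(Z-b)^2=b^2$. This proves the first inequality in \eqref{eq:beta}.

For the second, let $b=\beta(Z-z)$. By Cauchy-Schwarz,
\[
\|Z\|^2=\E[Z(Z-z-b)]+z(z+b)\le b\|Z\|+z(z+b).
\]
Thus $\|Z\|^2-z^2\le b(\|Z\|+z)$, that is, $\|Z\|\le z+b$.

For the third, scale so that $\|Z\|=1$. If $z\le1/2$, use $\beta(Z)\le\|Z\|=1$. If $1/2\le z\le1$, use $z+\beta(Z)\le z+1/(2z)\le3/2$.

\section{Proof of Lemma \ref{lem:reduce}}

We run the given policy up to a large horizon $t$, let the network empty, and repeat.

\emph{1) One round:}
Let $\nu$ be the first $n\ge1$ with $r_n\ge t$ or $D_n>t$. Generate only tasks $1,\dots,\nu$, with $r_\nu$ replaced by $\min(r_\nu,t)$. The age on $[0,t)$ is unchanged. End the round at $t'=\max(t,D_\nu)$. By \eqref{eq:basic}, $t\le t'\le t+Y_\nu$.

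The first $\nu-1$ tasks are served within $[0,t]$, so $\sum_{n<\nu}Y_n\le Kt$. The elementary renewal theorem gives $\E\nu=O(t)$. Since $\{\nu\ge n\}\in\F_{n-1}$, for every $h>0$ we have
\[
\E Y_\nu^2\le h+\E\nu\cdot\E\big[Y^2\mathbf 1\{Y^2>h\}\big].
\]
Therefore $\E Y_\nu^2=o(t)$.

\emph{2) Cost of a round:}
Concatenate independent copies of this round. The result is a causal policy. Let $D'$ be the time from the start of the second round to its first delivery. It is independent of the first round and is distributed as $\min(r_1,t)+Y_1$.

For $s<t'$, we have $D(s)\le t+\xi$ with $\xi=Y_\nu+D'$. The set $\{s\in[0,t):D(s)\ge t\}$ is an interval of length $\ell=\Delta(t-)$ that ends at $t$. By \eqref{eq:area}, the cost of the first round satisfies
\begin{equation}\label{eq:round}
\int_0^{t'}p(D(s)-s)\,ds\le\int_0^tp(\Delta(u))\,du+\int_0^\ell\big[p(u+\xi)-p(u)\big]du+Y_\nu\,p(\xi).
\end{equation}

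If $\kappa>0$, the last two terms are together at most $1/\kappa+Y_\nu$, whose mean is $o(t)$.

If $\kappa=0$, they equal $(\ell+Y_\nu)(Y_\nu+D')$. Here $\E\ell^2\le2\E\int_0^t\Delta=O(t)$. Also $\mathbb P(r_1>u)\le2u^{-2}\E\int_0^u\Delta=O(1/u)$, so $\E D'=O(\log t)$. By Cauchy-Schwarz and the independence of $D'$, the mean of the product is again $o(t)$.

We can therefore fix $t$ so large that the left side of \eqref{eq:round} has mean less than $ct\le c\,\E t'$.

\emph{3) Averages over tasks:}
Under the concatenated policy, $T_n\le t+Y_n$ and $X_n\le2t+Y_{n-1}$, with $Y_0=0$. So the second moments are bounded, and the sequences $X_n$ and $C_n$ are uniformly integrable.

The rounds are i.i.d., and their costs form a stationary one-dependent sequence. By the strong law of large numbers and uniform integrability, $\av{X_n}=\E t'/\E\nu>0$. In the same way, $\av{C_n}$ is the mean cost of a round divided by $\E\nu$. Hence $\av{C_n-cX_n}\le0$.

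\section{Proof of Lemma \ref{lem:geo}}

We have $O(x\alpha,y\alpha)=\min_i\big(x\,\alpha[i+1,K]+y\,\alpha[1,i-1]\big)$. This is zero if $xy=0$. Otherwise, bound the minimum by the average with weights
\[
\pi_i=\frac{x^{i-1}y^{K-i}}{N},\qquad N=\sum_{i=1}^Kx^{i-1}y^{K-i}.
\]
In that average, the coefficient of $\alpha_k$ is
\[
x\sum_{i<k}\pi_i+y\sum_{i>k}\pi_i=\frac1N\sum_{i=1}^{K-1}x^iy^{K-i},
\]
which does not depend on $k$. Since $\sum_k\alpha_k=1$, this coefficient bounds the overlap. If $x=y$, it equals $\theta x$. If $x/y=e^{2u}$ with $u\ne0$, it equals
\[
\sqrt{xy}\ \frac{\sinh((K-1)|u|)}{\sinh(K|u|)} .
\]
This is at most $\theta\sqrt{xy}$, because $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$.

\end{document}
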